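# Nonconvex Sparse Spectral Clustering by ADMM and Its Convergence to the Global Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Spectral Clustering (SSC) minimizes $\langle L,UU^\top\rangle+g(UU^\top)$ over matrices $U$ with orthonormal columns. Lu, Feng, Lin and Yan proposed an Alternating Direction Method of Multipliers (ADMM) for this problem. They proved that its limit points are stationary when $g$ is smooth and the stepsize is large. Later analyses admit Lipschitz regularizers but still conclude only stationarity. We show that the same algorithm converges from every initial point to the global minimizer, provided that the instance has a strict dual certificate and the stepsize is below an explicit threshold. The regularizer need only be lower semicontinuous, so the original $\ell_0$ model is covered. For convex $g$ the threshold is exact. For finite convex $g$ and almost every $L$, the certificate is also necessary for convergence at all small stepsizes. We construct certificates for the $\ell_0$, $\ell_1$ and normalized cut models on stochastic block graphs. In the last case ADMM recovers the clusters from any start, down to the information-theoretic threshold.

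## Introduction

Spectral clustering divides $n$ data points into $k<n$ groups using an affinity matrix $W$ (Shi and Malik 2000). Let $D$ be the diagonal matrix of the degrees $d_i=\sum_jW_{ij}$, let $M=D^{-1/2}WD^{-1/2}$, and let $L=I-M$. The method minimizes $\langle L,X\rangle$ over
$$\mathcal G=\{UU^\top:U\in\mathbb R^{n\times k},\ U^\top U=I\}.$$
Well separated clusters make the minimizer block diagonal. This led Lu, Yan and Lin (2016) to the SSC model
$$\min_{X\in\mathcal G}\ F(X):=\langle L,X\rangle+g(X)\tag{1}$$
with $g=\beta\|\cdot\|_0$. They solved a relaxation, with the $\ell_1$-norm in place of $\|\cdot\|_0$ and $\mathcal F=\operatorname{conv}\mathcal G$ in place of $\mathcal G$.

Lu et al. (2018) applied ADMM directly to (1). Their main theorem says that every limit point is stationary. It assumes that $L\succeq0$, that $g$ is bounded below with an $l$-Lipschitz gradient, and that the stepsize is sufficiently large relative to $l$. Smoothness has since been weakened to Lipschitz continuity, for modified methods (Deng et al. 2025) or under regularity conditions (Si, Deng and Huang 2026; Lin et al. 2026).

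Two difficulties remain. The $\ell_0$ model lies outside these results. Moreover, stationarity says little about clustering: we show below that, for the $\ell_0$ model and a large stepsize, *every* partition of the data gives a fixed point of ADMM.

This work addresses both difficulties by analyzing small stepsizes. Our hypothesis is a dual certificate, which is a property of the instance and does not involve the iterates. The contributions are as follows.

- The whole sequence converges to the global minimizer from any start, without convexity or continuity of $g$. All but $O(\epsilon^{-2})$ iterates lie within $\epsilon$ of it (Theorem 1).
- For smooth convex $g$, a slowly increasing stepsize gives linear convergence to the global minimizer, however large its final value. One run then has both our guarantee and that of Lu et al. (Theorem 2).
- The stepsize threshold is exact in two of three cases and within a factor of two in the third. For finite convex $g$, the certificate is generically necessary (Theorem 3).
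- Certificates exist under explicit conditions on the graph, and with high probability in the stochastic block model (Theorems 4 and 5).

## The ADMM Algorithm

Throughout, $L$ is symmetric and $g:\mathbb R^{n\times n}\to(-\infty,+\infty]$ is proper and lower semicontinuous. We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_\infty$ for the largest absolute entry. Let $\operatorname{sym}A=(A+A^\top)/2$. With eigenvalues in increasing order, let $\operatorname{gap}(S)=\lambda_{k+1}(S)-\lambda_k(S)$.

We state the method of Lu et al. (2018) in terms of $X_t=U_tU_t^\top$.

**Algorithm 1.** Choose $P_0,Y_0\in\mathbb R^{n\times n}$, $\rho>1$ and $0<\mu_0\le\mu_{\max}$. For $t=0,1,\dots$, compute
$$X_{t+1}\in\arg\min_{X\in\mathcal G}\ \langle H_t,X\rangle,\qquad H_t=\operatorname{sym}(L-Y_t-\mu_tP_t),\tag{2}$$
$$P_{t+1}\in\arg\min_P\ g(P)+\tfrac{\mu_t}2\|P-X_{t+1}+Y_t/\mu_t\|^2,\tag{3}$$
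$$Y_{t+1}=Y_t+\mu_t(P_{t+1}-X_{t+1}),\qquad\mu_{t+1}=\min(\mu_{\max},\rho\mu_t).\tag{4}$$

An iteration needs $k$ eigenvectors and one proximal mapping. Ties may be broken arbitrarily.

Every $X\in\mathcal G$ has $\|X\|^2=k$. Hence
$$\|X-Z\|^2=-2\langle Z,X-Z\rangle\qquad(X,Z\in\mathcal G).\tag{5}$$
For the same reason, the shifted regularizer $g_\tau(P)=g(P)+\frac\tau2(\|P\|^2-k)$ defines the same problem (1). We will use this freedom for the $\ell_0$ model.

## Main Result: Convergence to the Global Minimizer

We begin with the notion on which the analysis rests.

**Definition 1.** Let $a,b\in\mathbb R$. A pair $(X^*,Y^*)$ with $X^*\in\mathcal G$ and $g(X^*)<\infty$ is an *$(a,b)$-certificate* if
$$\langle L-Y^*,X-X^*\rangle\ge\tfrac a2\|X-X^*\|^2\quad\text{for all }X\in\mathcal G,\tag{6}$$
$$h(p):=g(X^*+p)-g(X^*)+\langle Y^*,p\rangle\ge\tfrac b2\|p\|^2\quad\text{for all }p\in\mathbb R^{n\times n}.\tag{7}$$

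We use two assumptions.

**B1.** There is an $(a,b)$-certificate with $a>0$ and $b>0$. If $g$ is convex, $b=0$ is allowed.

**B2.** $\mu_{\max}<\bar\mu(a,b)$, where
$$\bar\mu(a,b)=\begin{cases}a+b,&g\text{ convex},\\(a+b)/2,&g\text{ nonconvex and }a\le b,\\ \sqrt{ab},&g\text{ nonconvex and }a>b.\end{cases}$$

Only the sum $a+b$ matters if we are free to shift $g$. By (5), an $(a,b)$-certificate $(X^*,Y^*)$ for $g$ gives the $(a-\tau,b+\tau)$-certificate $(X^*,Y^*-\tau X^*)$ for $g_\tau$. So whenever $a+b>0$, the shift $\tau=(a-b)/2$ yields B1 with threshold at least $(a+b)/2$.

Condition (6) is an eigengap condition. One direction of the following lemma is the curvature lemma of Vu et al. (2013).

**Lemma 1.** *Let $S$ be symmetric, $Z\in\mathcal G$ and $a\in\mathbb R$. Then $\langle S,X-Z\rangle\ge\frac a2\|X-Z\|^2$ for all $X\in\mathcal G$ if and only if $Z$ commutes with $S$ and every eigenvalue of $S$ on $\ker Z$ exceeds every eigenvalue on $\operatorname{range}Z$ by at least $a$.*

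*Proof.* By (5), the inequality says that $Z$ minimizes $\langle S+aZ,\cdot\rangle$ over $\mathcal G$. By Ky Fan's theorem, this holds exactly when $Z$ projects onto eigenvectors for the $k$ smallest eigenvalues of $S+aZ$. ∎

For a first example, let $g$ be $\beta\|\cdot\|_1$ or the smoothed version used by Lu et al. A minimizer of $F$ over $\mathcal F$ also minimizes $\langle L+G,\cdot\rangle$ over $\mathcal F$, for some subgradient $G$ of $g$ at that point. Since $\|G\|_2\le\beta n$, Weyl's inequality and Lemma 1 give B1 with $a=\operatorname{gap}(L)-2\beta n$ whenever this number is positive. The next section gives further examples.

Given a certificate, put
$$x_t=X_t-X^*,\qquad p_t=P_t-X^*,\qquad y_t=Y_t-Y^*,\qquad\Delta_t=\operatorname{gap}(H_t)\ge0.$$
By (4), we may define
$$z_{t+1}:=x_{t+1}-y_t/\mu_t=p_{t+1}-y_{t+1}/\mu_t.\tag{8}$$

**Lemma 2.** *Under B1, the subproblems have solutions, and $p_{t+1}$ minimizes $h(p)+\frac{\mu_t}2\|p-z_{t+1}\|^2$. Moreover,*
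$$2\langle y_t+\mu_tp_t,x_{t+1}\rangle\ge(a+\mu_t+\Delta_t)\|x_{t+1}\|^2,\tag{9}$$
$$2\langle y_{t+1},p_{t+1}\rangle\le\mu_t\|p_{t+1}\|^2-2h(p_{t+1}).\tag{10}$$
*If $g$ is convex, the term $\mu_t\|p_{t+1}\|^2$ can be omitted from (10).*

*Proof.* Solutions exist because $\mathcal G$ is compact and (7) gives $g$ an affine minorant. In the variable $p=P-X^*$, the objective of (3) equals $h(p)+\frac{\mu_t}2\|p-z_{t+1}\|^2$ up to a constant. Comparing $p_{t+1}$ with $p=0$ and using (8) gives (10). If $g$ is convex, then $-y_{t+1}\in\partial h(p_{t+1})$, so $0=h(0)\ge h(p_{t+1})+\langle y_{t+1},p_{t+1}\rangle$.

Write $x=x_{t+1}$. Lemma 1, applied to $H_t$ and $X_{t+1}$, gives
$$\tfrac{\Delta_t}2\|x\|^2\le-\langle H_t,x\rangle=-\langle L-Y^*,x\rangle+\mu_t\langle X^*,x\rangle+\langle y_t+\mu_tp_t,x\rangle.$$
Now (5) and (6) give (9). ∎

Write $\mu=\mu_{\max}$ and $\nu=\min(a,\mu)$. Let $b'=b+\mu$ if $g$ is convex, and $b'=b$ otherwise. Define
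$$\kappa=\lambda_{\min}\begin{pmatrix}a&-\nu\\-\nu&b'-2\mu+2\nu\end{pmatrix},\tag{11}$$
$$\phi(z)=\max_p\Big\{2\langle z,p\rangle-\|p\|^2-\tfrac2\mu h(p)\Big\},\qquad E_t=\mu\|z_t\|^2-(\mu-\nu)\phi(z_t).$$

**Lemma 3.** *Assume B1, B2 and $\mu_0=\mu$. Then $\kappa>0$, and for $t\ge1$:*

*(a) $\nu\|z_t\|^2\le E_t\le\mu\|z_t\|^2$ and $0\le\phi(z_t)\le2\langle z_t,p_t\rangle$;*

*(b) $E_{t+1}\le E_t-\kappa(\|x_{t+1}\|^2+\|p_t\|^2)$.*

*Proof.* The determinant in (11) equals $ab'-\mu^2$ if $\mu<a$, and $a(a+b'-2\mu)$ if $\mu\ge a$. We check that it is positive in each case of B2.

- If $g$ is convex, then $\mu<a$ gives $ab'\ge a\mu>\mu^2$. Also $a+b'-2\mu=a+b-\mu>0$.
- If $g$ is nonconvex and $a\le b$, then $\mu<a$ gives $ab>\mu^2$. Also $a+b-2\mu>0$.
- If $g$ is nonconvex and $a>b$, then $\mu<\sqrt{ab}<a$.

Since $a>0$, it follows that $\kappa>0$.

As $h\ge0$ and $h(0)=0$, we have $0\le\phi(z)\le\|z\|^2$. By Lemma 2, the maximum defining $\phi(z_t)$ is attained at $p_t$. This proves (a).

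For (b), write $x=x_{t+1}$ and $p=p_t$. Then $z_{t+1}=x-y_t/\mu$ and $z_t=p-y_t/\mu$. Lemma 2 and (7) give $2\langle y_t,p\rangle\le(\mu-b')\|p\|^2$. Together with (9), this yields
$$\begin{aligned}\mu\|z_{t+1}\|^2-\mu\|z_t\|^2&=\mu\|x\|^2-2\langle y_t,x\rangle-\mu\|p\|^2+2\langle y_t,p\rangle\\&\le-a\|x\|^2+2\mu\langle x,p\rangle-b'\|p\|^2.\end{aligned}$$
Using $p$ as a candidate in the maximum defining $\phi(z_{t+1})$ gives
$$\phi(z_{t+1})-\phi(z_t)\ge2\langle z_{t+1}-z_t,p\rangle=2\langle x-p,p\rangle.$$
Therefore
$$E_{t+1}-E_t\le-a\|x\|^2+2\nu\langle x,p\rangle-(b'-2\mu+2\nu)\|p\|^2,$$
and (b) follows from (11). ∎

**Theorem 1.** *Assume B1 and B2. Then $X^*$ is the unique global minimizer of (1), and every run of Algorithm 1 has the following properties.*

*(a) $X_t\to X^*$, $P_t\to X^*$ and $g(P_t)\to g(X^*)$. The sequence $Y_t$ also converges, and its limit is a Lagrange multiplier at $X^*$.*

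*(b) If $t_0$ is the first index with $\mu_{t_0}=\mu$, then*
$$\sum_{t>t_0}\big(\|P_t-X^*\|^2+\|X_{t+1}-X^*\|^2\big)\le\frac\mu\kappa\Big(\sqrt{2k}+\frac{\|Y_{t_0}-Y^*\|}\mu\Big)^2.\tag{12}$$

*(c) If $g$ has an $l$-Lipschitz gradient, the squared errors of $X_t$, $P_t$ and $Y_t$ are $O\big((1-\kappa\mu/(\mu+l)^2)^t\big)$.*

*Proof.* Adding (6) and (7) gives $F(X)-F(X^*)\ge\frac{a+b}2\|X-X^*\|^2$ on $\mathcal G$. So $X^*$ is the unique minimizer. Since the initial point is arbitrary, we may assume $t_0=0$.

*Proof of (b).* Sum Lemma 3(b), and use $E_t\ge0$, $E_1\le\mu\|x_1-y_0/\mu\|^2$ and $\|x_1\|^2\le2k$.

*Proof of (a).* By (12), $x_t\to0$ and $p_t\to0$. By Lemma 3, $z_t$ is bounded, and hence so is $y_t$. Then (10) gives $h(p_t)\to0$, so $g(P_t)\to g(X^*)$.

Let $\bar Y$ be a limit point of $Y_t$. By (3) and (4),
$$g(P)-g(P_t)+\langle Y_t,P-P_t\rangle\ge-\tfrac\mu2\|P-P_t\|^2\quad\text{for all }P.$$
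If $g$ is convex, the right side can be replaced by $0$. Pass to the limit here and in (2). We find that $(X^*,\bar Y)$ is a $(-\mu,-\mu)$-certificate, and a $(-\mu,0)$-certificate if $g$ is convex. Thus $-\bar Y$ is a regular subgradient of $g$ at $X^*$, and $\operatorname{sym}(L-\bar Y)$ commutes with $X^*$. These are the stationarity conditions.

It remains to show that the limit point is unique. Conditions (6) and (7) are affine in $(Y^*,a,b)$, and $\bar\mu$ is continuous. So $Y^\epsilon=(1-\epsilon)Y^*+\epsilon\bar Y$ also satisfies B1 and B2 for small $\epsilon\ge0$. Apply Lemma 3 to this certificate. Its $E_t$ converges and its $\phi(z_t)$ tends to $0$, so $\|Y_t-Y^\epsilon\|^2$ converges. Subtracting the case $\epsilon=0$ shows that $\langle Y_t,\bar Y-Y^*\rangle$ converges. If $\bar Y'$ is another limit point, then $\langle Y_t,\bar Y-\bar Y'\rangle$ converges as well. Its limits along the two subsequences agree, so $\|\bar Y-\bar Y'\|^2=0$.

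*Proof of (c).* We have $y_t=-\nabla h(p_t)$ and $\nabla h(0)=0$, so $\|y_t\|\le l\|p_t\|$. Hence $E_t\le(\mu+l)^2\|p_t\|^2/\mu$. Lemma 3(b) now gives $E_{t+1}\le(1-\kappa\mu/(\mu+l)^2)E_t$. It also gives $\kappa(\|x_{t+1}\|^2+\|p_t\|^2)\le E_t$, which completes the proof. ∎

Theorem 1 needs a small final stepsize, while the theorem of Lu et al. needs a large one. The increasing schedule in (4) can serve both purposes.

**Theorem 2.** *Let $g$ be convex with an $l$-Lipschitz gradient, and assume B1. There is an integer $T$, depending only on $L,g,k,\mu_0,P_0,Y_0$ and the certificate, with the following property. If $\rho\le2$ and $\rho^T\mu_0\le a/2$, then $(P_t,X_t,Y_t)\to(X^*,X^*,Y^*)$ linearly, for every finite $\mu_{\max}\ge\mu_0$.*

*Proof.* Put $R_t=\|p_t\|^2+\big(\mu_t^{-2}+2/(l\mu_t)\big)\|y_t\|^2$. Cocoercivity of $\nabla h$ gives $-\langle y_{t+1},p_{t+1}\rangle\ge\|y_{t+1}\|^2/l$. With (8), (9) and $\mu_{t+1}\ge\mu_t$, we obtain
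$$R_{t+1}\le\|z_{t+1}\|^2\le-\frac{a+\Delta_t}{\mu_t}\|x_{t+1}\|^2+2\langle p_t,x_{t+1}\rangle+\frac{\|y_t\|^2}{\mu_t^2}.$$
Maximizing the right side over $x_{t+1}$ yields
$$R_{t+1}\le\max\Big\{\frac{\mu_t}{a+\Delta_t},\frac l{l+2\mu_0}\Big\}R_t.\tag{13}$$
Also, (9) gives $\|x_{t+1}\|^2\le4\|p_t+y_t/\mu_t\|^2\le8R_t$.

Let $S=\operatorname{sym}(L-Y^*)$ and $\sigma=\lambda_n(S)-\lambda_1(S)$. Choose $\epsilon>0$ with $16\sigma\epsilon^2+10l\epsilon\le a$. We claim that $\Delta_t\ge\mu_t$ whenever $t\ge2$ and $R_{t-1},R_t\le\epsilon^2$.

In that case $\|y_{t-1}\|,\|y_t\|\le l\epsilon$ and $\|x_t\|^2\le8\epsilon^2$. By (4),
$$H_t=S-\mu_tX_t-\operatorname{sym}\Big(y_t+\frac{\mu_t}{\mu_{t-1}}(y_t-y_{t-1})\Big),$$
and the last term has norm at most $5l\epsilon$. A unit vector in $\operatorname{range}X_t$ has a component of norm at most $\|x_t\|$ in $\ker X^*$. The same holds with range and kernel exchanged. Lemma 1 and the Courant–Fischer theorem therefore give
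$$\lambda_k(S-\mu_tX_t)\le\lambda_k(S)-\mu_t+\sigma\|x_t\|^2,\qquad\lambda_{k+1}(S-\mu_tX_t)\ge\lambda_{k+1}(S)-\sigma\|x_t\|^2.$$
By Weyl's inequality, $\Delta_t\ge\mu_t+a-16\sigma\epsilon^2-10l\epsilon\ge\mu_t$, as claimed.

Let $q=\max\{1/2,\ l/(l+2\mu_0)\}$, and choose $T\ge2$ with $q^{T-1}R_0\le\epsilon^2$. For $t\le T$ we have $\mu_t\le a/2$, so (13) gives $R_{T-1},R_T\le\epsilon^2$. By the claim and induction, the factor in (13) is at most $\max\{q,\ \mu_{\max}/(a+\mu_{\max})\}<1$ for all $t\ge T$. ∎

Suppose also that $L\succeq0$, that $g$ is bounded below, and that $\mu_{\max}\ge2l$. Then the tail of the run satisfies the assumptions of Lu et al., so its limit points are stationary even when no certificate exists. Theorem 2 thus adds global optimality on certified instances without giving up their guarantee.

We next show that the assumptions cannot be weakened much. Let $\Lambda=\min_{\mathcal G}F-\min_{\mathcal F}F$ be the gap of the convex relaxation.

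**Theorem 3.**

*(a) Fix $(a,b)$ as in B1. In the first two cases of B2, for every $\mu\ge\bar\mu(a,b)$, there is an instance with an $(a,b)$-certificate on which a run with constant stepsize $\mu$ stays at a nonoptimal point. In the third case, for every $\mu\ge2\bar\mu(a,b)$, there is such an instance on which a run cycles and never visits $X^*$.*

*(b) Let $g$ be finite and convex. If some run has $\liminf_t(\|P_{t+1}-P_t\|+\|P_{t+1}-X_{t+1}\|)=0$, then $\Lambda\le k\mu_{\max}$.*

*(c) Let $g$ be finite and convex. For Lebesgue almost every symmetric $L$, the following are equivalent: (i) B1 holds; (ii) for all sufficiently small $\mu_{\max}$, every run converges to a global minimizer; (iii) $\Lambda=0$.*

The proof is in the supplementary material.

We now compare these results with earlier work. Themelis and Patrinos (2020) give tight stepsize ranges for stationarity when one term is smooth. For nonsmooth terms on manifolds, Deng et al. (2025) reach an $\epsilon$-KKT point in $O(\epsilon^{-3})$ iterations. Si, Deng and Huang (2026) obtain $O(\epsilon^{-2})$ under a normal compatibility condition. Lin et al. (2026) obtain the same order under subtransversality, with whole-sequence convergence under a Kurdyka–Łojasiewicz condition. The last three works use Lipschitz regularizers and large or growing penalties, and they bound a KKT residual. The bound (12) also has order $\epsilon^{-2}$, but it measures distance to the global minimizer and allows discontinuous $g$. Their regularity conditions differ from B1, and their results apply to some instances where ours do not.

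For convex $g$, B1 is strict complementarity for the relaxation. Garber and Kaplan (2021) and Garber and Fisher (2022) use this condition to analyze low-rank projected methods started near the solution. Theorem 1 needs no such start.

The term $\|z_t\|^2$ in $E_t$ is the classical potential of convex ADMM (Eckstein and Bertsekas 1992), and the uniqueness argument for $\bar Y$ adapts Opial's. Imposing inequalities only at one reference point is an idea found in Evens et al. (2023), through weak Minty conditions, and in Barber and Sidky (2024), through restricted strong convexity. Their conditions concern subgradients at other points. Ours concern function values and permit many spurious local minimizers. For $\mu\le a$, the step from Lemma 2 to Lemma 3 is of the type studied by Evens et al. The envelope term $\phi$ is what extends the range to the exact thresholds.

## Consequences for Clustering

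From now on $L=I-M$ is the normalized Laplacian.

### The $\ell_0$ model on a given graph

Fix a partition $V_1,\dots,V_k$ and a symmetric matrix $B$. Let $\omega_r$ be the largest eigenvalue of the diagonal block of $B$ on $V_r$. Let $u_r$ be a corresponding unit eigenvector, padded with zeros. Let $A$ be $B$ with its diagonal blocks set to zero, and put
$$X^*=\sum_ru_ru_r^\top,\qquad Q=I-X^*,\qquad\delta=\min_r\omega_r-\|QBQ\|_2,$$
$$G=A-QAQ=X^*A+AX^*-X^*AX^*.\tag{14}$$
The diagonal blocks of $G$ vanish. The matrix $B-G$ commutes with $X^*$, has eigenvalues $\omega_r$ on its range, and equals $QBQ$ on its kernel. By Lemma 1,
$$\langle I-B+G,X-X^*\rangle\ge\tfrac\delta2\|X-X^*\|^2\qquad(X\in\mathcal G).\tag{15}$$

**Theorem 4.** *Let $g=\beta\|\cdot\|_0$ with $\beta>0$, and take $B=M$. Let $\xi$ be the smallest absolute value of a nonzero entry of $X^*$, and put*
$$\eta=\max\big\{2\beta/\xi^2,\ \|G\|_\infty^2/(2\beta)\big\}.$$

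*(a) For every partition, $(P,X,Y)=(X^*,X^*,-G)$ is a fixed point of Algorithm 1 once $\mu_t>\max(\eta,-\delta)$.*

*(b) Suppose $\eta<\tau<\delta$ and $\mu_{\max}<\bar\mu(\delta-\tau,\tau-\eta)$. Then $X^*$ is the unique global minimizer of (1), and every run with $g_\tau$ converges to it. After finitely many iterations, $P_t$ has the same support as $X^*$.*

*Proof.* We check entry by entry that (7) holds with $Y^*=-G$ and $b=-\eta$. If $X^*_{ij}\ne0$, then $G_{ij}=0$, and setting the entry to zero lowers $g$ by $\beta\le\frac\eta2(X^*_{ij})^2$. If $X^*_{ij}=0$, then every $p\neq0$ satisfies
$$\beta-G_{ij}p+\tfrac\eta2p^2\ge\beta-G_{ij}^2/(2\eta)\ge0.$$
Together with (15), this shows that $(X^*,-G)$ is a $(\delta,-\eta)$-certificate.

At the point in (a), the objectives of (2) and (3) exceed their values at $X^*$ by at least $\frac{\delta+\mu_t}2\|X-X^*\|^2$ and $\frac{\mu_t-\eta}2\|P-X^*\|^2$, respectively. This proves (a).

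For (b), apply Theorem 1 to $g_\tau$. Step (3) is a scaled hard thresholding, whose nonzero outputs have absolute value at least $\sqrt{2\beta/(\mu_t+\tau)}$. Hence $P_t\to X^*$ forces the supports to agree eventually. ∎

### The stochastic block model

Fix $k\ge2$ and split the vertices into clusters $V_1,\dots,V_k$ of size $s=n/k$. Edges appear independently, with probability $p_{\rm in}$ inside clusters and $p_{\rm out}$ between them. The ratio $p_{\rm out}/p_{\rm in}\in(0,1)$ is fixed, and $W$ is the adjacency matrix. Put
$$\pi_{\rm in}=\frac{p_{\rm in}}{p_{\rm in}+(k-1)p_{\rm out}},\qquad\pi_{\rm out}=\frac{p_{\rm out}}{p_{\rm in}+(k-1)p_{\rm out}},$$
so that $\pi_{\rm out}<1/k<\pi_{\rm in}$.

Besides the $\ell_0$ and $\ell_1$ regularizers, we consider the indicator function of
$$\mathcal C=\{P:\ P\ge0\text{ entrywise},\ Pv=v\},\qquad v_i=\sqrt{d_i}.$$
Step (3) then projects each row onto a weighted simplex. Let $v^r$ be $v$ with the entries outside $V_r$ set to zero. By the Perron–Frobenius theorem, $\mathcal G\cap\mathcal C$ consists of the matrices $\sum_rv^r(v^r)^\top/\|v^r\|^2$, one for each partition. So (1) becomes exactly the normalized cut problem, which is NP-hard (Shi and Malik 2000).

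**Theorem 5.** *Consider one of the following settings, with $\tau$ and $\mu_{\max}$ independent of $n$.*

*(a) $np_{\rm in}/\log n\to\infty$, and $g=\frac k{2n^2}\|\cdot\|_0$ is shifted by $\tau\in(1/k,\pi_{\rm in})$, with $\mu_{\max}<\bar\mu(\pi_{\rm in}-\tau,\tau-1/k)$.*

*(b) $np_{\rm in}/\log n\to\infty$ and $g=\frac1n\|\cdot\|_1$, with $\mu_{\max}<\pi_{\rm in}-1/k$.*

*(c) $p_{\rm in}=\alpha\log n/n$ and $p_{\rm out}=\alpha'\log n/n$ for constants with $\sqrt\alpha-\sqrt{\alpha'}>\sqrt k$, and $g$ is the indicator function of $\mathcal C$, with $\mu_{\max}$ below a positive constant depending only on $\alpha,\alpha',k$.*

*With probability tending to one, (1) has a unique global minimizer, its support is $\bigcup_rV_r\times V_r$, and every run of Algorithm 1 converges to it. If $Y_0=0$ and $\mu_0=\mu_{\max}$, the bound (12) is $O(1)$ as $n\to\infty$.*

The proof is in the supplementary material. The threshold in (c) is optimal, because exact recovery is impossible when $\sqrt\alpha-\sqrt{\alpha'}<\sqrt k$ (Abbe, Bandeira and Hall 2016; Abbe and Sandon 2015). It was already attained by semidefinite programming (Hajek, Wu and Xu 2016) and by a suitably initialized projected power method (Wang et al. 2021). Theorem 5 shows that the nonconvex ADMM attains it from every initial point.

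Our certificate in (c) follows the pattern of Iguchi et al. (2017) and Ling and Strohmer (2020). The block model bound of the latter misses the threshold by a constant factor.

## Conclusion and Future Work

On instances with a strict dual certificate, the ADMM of Lu et al. converges from any start to the global minimizer, for regularizers that include the $\ell_0$-norm. Such certificates exist in standard clustering models.

Several questions remain open. We make no claim of global optimality on instances without a certificate. For nonconvex $g$ with $a>b$, the threshold is determined only up to a factor of two. Finally, the admissible stepsize and shift depend on the certificate, so an adaptive rule for choosing them would be useful.

# Supplementary Material

## Proof of Theorem 3

**Proof of (a).** In all examples $k=1$, $X^*=e_1e_1^\top$, $Y^*=0$ and $L=a(I-X^*)$, so (6) holds. Up to constants, the objectives that determine $x_{t+1}$ and $p_t$ are
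$$\tfrac{a+\mu}2\|x\|^2-\langle y_t+\mu p_t,x\rangle\qquad\text{and}\qquad h(p)+\tfrac\mu2\|p\|^2-\langle\mu p_t-y_t,p\rangle.\tag{16}$$
The matrices $H_t$ will be diagonal, so in (2) it suffices to compare coordinate projectors.

Take $n=2$ and $K=\operatorname{diag}(-1,1)$. Consider the constant sequence $x_t=p_t=K$, $y_t=\zeta K$. It satisfies (4), and it satisfies (2) if $2\zeta\ge a-\mu$.

- *Convex case.* Let $g(X^*+p)=\frac b2\max\{\sqrt2\|p\|,\|p\|^2\}$. Then $\frac b2K\in\partial g(X^*+K)$, so (3) holds with $\zeta=-b/2$. This value is admissible when $\mu\ge a+b$.
- *Nonconvex case.* Let $g(X^*+p)=\frac b2\|p\|^2$ for $p\in\{0,K\}$, and $g=+\infty$ elsewhere. Then (3) holds if $2\zeta\le\mu-b$. An admissible $\zeta$ exists when $\mu\ge(a+b)/2$.

For the third case, let $a>b$ and $\mu\ge2\sqrt{ab}$. Take $n=3$ and
$$K=\operatorname{diag}(-1,\tfrac12,\tfrac12),\qquad N=\operatorname{diag}(0,\tfrac12,-\tfrac12),\qquad m=\mu/b>2.$$
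Let $g(X^*+p)=\frac b2\|p\|^2$ for $p\in\{0,K\pm mN\}$, and $g=+\infty$ elsewhere. The sequence
$$x_{t+1}=K+(-1)^tN,\qquad p_t=K+(-1)^tmN,\qquad y_t=\zeta K+(-1)^t\tfrac{\mu(m+1)}2N$$
satisfies (4). In both objectives (16), the stated sign of $N$ gives a smaller value than the opposite sign. It remains to compare with $0$. Since $\|K\|^2=3/2$, $\|N\|^2=1/2$ and $\langle K,N\rangle=0$, the two comparisons read
$$4a-3\mu(m+1)\le6\zeta\le3\mu-2\mu m-3b.$$
Such a $\zeta$ exists if $4a+3b\le\mu^2/b+6\mu$. This holds because $\mu^2\ge4ab$ and $\mu>2b$.

**Proof of (b).** Along a subsequence, $P_t$, $P_{t+1}$ and $X_{t+1}$ tend to some $\bar X\in\mathcal G$. The multipliers $Y_t\in-\partial g(P_t)$ are bounded along it, so we may assume $Y_t\to\bar Y\in-\partial g(\bar X)$. By (2), $\bar X$ minimizes $\langle L-\bar Y-\mu\bar X,\cdot\rangle$ over $\mathcal G$, and hence over $\mathcal F$. For $Z\in\mathcal F$,
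$$F(Z)-F(\bar X)\ge\langle L-\bar Y,Z-\bar X\rangle\ge\mu\langle\bar X,Z-\bar X\rangle\ge-\mu k.$$

**Proof of (c).** Theorem 1 gives (i)⇒(ii), and part (b) gives (ii)⇒(iii).

For (iii)⇒(i) we use the following result of Drusvyatskiy and Lewis (2011). If $f$ is a proper convex function on a Euclidean space, then for almost every $w$ the function $f-\langle w,\cdot\rangle$ has at most one minimizer $x$, and $w\in\operatorname{ri}\partial f(x)$ at that minimizer.

Apply it on the symmetric matrices, with $f$ equal to $g$ on $\mathcal F$ and $+\infty$ elsewhere, and with $w=-L$. If $\Lambda=0$, the minimizer $X^*$ lies in $\mathcal G$. The matrix $X^*$ is normal to $\mathcal F$ at $X^*$, so $-L+X^*\in\partial f(X^*)$. Since $-L$ lies in the relative interior, $-L-aX^*\in\partial f(X^*)$ for some $a>0$.

Thus $X^*$ minimizes $\langle L+aX^*,\cdot\rangle+g$ over $\mathcal F$. As $g$ is finite and convex, there is $Y^*\in-\partial g(X^*)$ with $\langle L+aX^*-Y^*,Z-X^*\rangle\ge0$ for all $Z\in\mathcal F$. By (5), $(X^*,Y^*)$ is an $(a,0)$-certificate. ∎

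## Proof of Theorem 5

In each setting we construct a certificate with $\|Y^*\|=O(1)$ whose constants satisfy B1 and B2 with a margin independent of $n$. Theorem 1 then gives the conclusions.

Let $e_{ir}$ be the number of neighbors of $i$ in $V_r$, and let $\bar d$ be the expected degree. All estimates below hold with probability tending to one. We use Theorem 5.2 of Lei and Rinaldo (2015): if edges are independent with probabilities at most $d/n$, where $d\ge c_0\log n$, then $\|W-\mathbb EW\|_2\le C(c_0)\sqrt d$ with probability at least $1-1/n$. Hence
$$\|W-\mathbb EW\|_2=O(\sqrt{\bar d}).\tag{17}$$

**Proof of (a) and (b).** Use construction (14) with the planted partition and $B=M-\theta J/s$. Here $J$ is the all-ones matrix, $\theta=0$ in (a), and $\theta=1/k$ in (b).

*Step 1: spectral estimates.* Since $\bar d/\log n\to\infty$, Chernoff's bound gives $e_{ir}=(1+o(1))\mathbb Ee_{ir}$ uniformly in $i$ and $r$. With (17), this shows that $B$ is within $o(1)$ in spectral norm of the block-constant matrix with entries $(\pi_{\rm in}-\theta)/s$ inside clusters and $(\pi_{\rm out}-\theta)/s$ between them. Choose eigenvectors with nonnegative coordinate sum. The Weyl and Davis–Kahan theorems give
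$$\omega_r=\pi_{\rm in}-\theta+o(1),\qquad\|u_r-\mathbf 1_{V_r}/\sqrt s\|=o(1),\qquad\|QBQ\|_2=o(1).$$
So $\delta=\pi_{\rm in}-\theta+o(1)$.

*Step 2: entrywise estimates.* We use a leave-one-out argument, as in Abbe et al. (2020). Fix $i\in V_r$ and restrict all vectors and matrices to $V_r$. Write $u=u_r$, and let $N$ be the block of $M$. Let $N'$ be the corresponding block for the graph with all edges at $i$ deleted, with zero rows for isolated vertices. Let $u'$ be a top unit eigenvector of $N'-\theta J/s$ with nonnegative coordinate sum. It is independent of the edges at $i$.

We have $N'=RN^\circ R$. Here $N^\circ$ is $N$ with row and column $i$ set to zero, and $R$ is diagonal with $R_{jj}=\sqrt{d_j/(d_j-W_{ij})}$. The degree estimates give $\|R-I\|=O(\bar d^{-1/2})$ and $\|Ne_i\|=O(\bar d^{-1/2})$, and the row sums of $N$ are $O(1)$. Write
$$N'-N=(R-I)N^\circ R+N^\circ(R-I)+(N^\circ-N),$$
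and use $\|(R-I)w\|\le\|R-I\|\,\|w\|_\infty$. We obtain
$$\|N'-N\|_2=o(1),\qquad\|(N'-N)u\|=O(\|u\|_\infty).$$
All eigenvalues of $N'-\theta J/s$ other than the largest are $o(1)$, and both $u$ and $u'$ are within $o(1)$ of $\mathbf 1/\sqrt s$. So the Davis–Kahan theorem gives $\|u-u'\|=O(\|u\|_\infty)$. In particular $\|u'\|_\infty=O(\|u\|_\infty)$.

Apply Bernstein's inequality conditionally on $u'$, and take a union bound over $i$. This gives
$$\sum_jW_{ij}u'_j=(1+o(1))\,p_{\rm in}\sqrt s+O\big(\sqrt{\bar d\log n}\,\|u\|_\infty\big).$$
By Cauchy–Schwarz, replacing $u'$ by $u$ changes the sum by $O(\sqrt{\bar d}\,\|u\|_\infty)$. Since $\|u\|_\infty\ge s^{-1/2}$, we get, uniformly in $i$,
$$\omega_ru_i=(Nu)_i-\frac\theta s\mathbf 1^\top u=\frac{\pi_{\rm in}-\theta}{\sqrt s}+o(\|u\|_\infty).$$
Hence $u_i=(1+o(1))/\sqrt s$ uniformly.

*Step 3: the certificates.* By Step 2, $X^*_{ij}=(1+o(1))/s$ inside clusters. Between clusters, each of $X^*A$, $AX^*$ and $X^*AX^*$ has entries $(\pi_{\rm out}-\theta+o(1))/s$. By (14), so does $G$. Thus $\|G\|=O(1)$.

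In (a), $\beta=1/(2ks^2)$. So $\eta\to\max\{1/k,\ k\pi_{\rm out}^2\}=1/k$, while $\delta\to\pi_{\rm in}$. By the proof of Theorem 4, $(X^*,-G-\tau X^*)$ is a certificate for $g_\tau$ whose constants tend to $(\pi_{\rm in}-\tau,\ \tau-1/k)$.

In (b), take $Y^*=-(J/n+G)$. The entries of $-Y^*$ equal $1/n$ inside clusters, where $X^*_{ij}>0$. Between clusters they equal $(\pi_{\rm out}+o(1))/s\in(0,1/n)$. So $-Y^*\in\partial g(X^*)$. Since $L-Y^*=I-B+G$, (15) shows that $(X^*,Y^*)$ is a $(\delta,0)$-certificate, and $\delta\to\pi_{\rm in}-1/k$.

**Proof of (c).**

*Step 1: degrees.* Let $i\in V_r$ and $r'\ne r$. Chernoff's bound with $e^\lambda=\sqrt{\alpha/\alpha'}$ gives
$$\Pr(e_{ir}-e_{ir'}\le\epsilon\log n)\le n^{\lambda\epsilon-(\sqrt\alpha-\sqrt{\alpha'})^2/k+o(1)}.$$
This is $o(1/n)$ for a small fixed $\epsilon>0$. Hence, for a constant $C$ and all such $i$ and $r'$,
$$e_{ir}-e_{ir'}\ge\epsilon\log n,\qquad\epsilon\log n\le d_i\le C\log n.\tag{18}$$
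Put
$$c=\frac\epsilon{2C},\qquad f_{ir}=\frac{e_{ir}}{d_i},\qquad w_r=\sum_{i\in V_r}d_i,\qquad m_r=\frac1{w_r}\sum_{i\in V_r}e_{ir}.$$
By (17), $w_r=(1+o(1))s\bar d$ and $m_r=\pi_{\rm in}+o(1)$. Also by (17), $\sum_i(e_{ir}-\mathbb Ee_{ir})^2=O(n\log n)$. So $e_{ir}=(1+o(1))\mathbb Ee_{ir}$ uniformly outside a set of $o(n)$ vertices.

*Step 2: construction.* For $i\in V_r$ and $r'\ne r$, define
$$\psi_i=\frac{f_{ir}-(m_r+c)/2}{w_r},\qquad\gamma_{ir'}=\psi_iw_{r'}+\frac{m_{r'}-c}2-f_{ir'}.$$
Then $\gamma_{ir'}=f_{ir}-f_{ir'}-c+o(1)$ uniformly. By (18), $c/2\le\gamma_{ir'}\le2$ for large $n$. Since $\sum_{i\in V_r}d_i\psi_i=(m_r-c)/2$, the quantity
$$T_{rr'}:=\sum_{i\in V_r}d_i\gamma_{ir'}=\frac{w_{r'}(m_r-c)+w_r(m_{r'}-c)}2-\sum_{i\in V_r}e_{ir'}$$
is symmetric in $r$ and $r'$. It is at least $cw_r/2$.

Let $\Psi_{ij}=2\psi_iv_iv_j$. Let $\Gamma$ vanish inside clusters, and set
$$\Gamma_{ij}=v_iv_j\gamma_{ir'}\gamma_{jr}/T_{rr'}\qquad(i\in V_r,\ j\in V_{r'},\ r\ne r').$$
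Put $X^*=\sum_rv^r(v^r)^\top/w_r$ and $Y^*=\Gamma-\Psi$. All entries of $Y^*$ are $O(1/n)$, so $\|Y^*\|=O(1)$.

For $P\in\mathcal C$ we have $(P-X^*)v=0$, so $\langle\Psi,P-X^*\rangle=0$. Also $\langle\Gamma,P-X^*\rangle=\langle\Gamma,P\rangle\ge0$. Thus (7) holds with $b=0$.

*Step 3: the eigengap.* The $i$th entry of $(\operatorname{sym}\Psi-M)v^{r'}$ is
$$v_i\big(\psi_iw_{r'}+(m_{r'}-c)/2-f_{ir'}\big).$$
This equals $-cv_i$ for $i\in V_{r'}$, and $v_i\gamma_{ir'}=(\Gamma v^{r'})_i$ otherwise. Hence $S=\operatorname{sym}(L-Y^*)$ satisfies $Sv^r=(1-c)v^r$ for every $r$.

Let $u$ be any unit vector orthogonal to all $v^r$. Then $u^\top\Psi u=0$, so
$$u^\top Su=1-u^\top Mu-u^\top\Gamma u.$$

To bound the last term, let $\gamma^\circ=\pi_{\rm in}-\pi_{\rm out}-c$. By Step 1, $\gamma_{ir'}=\gamma^\circ+o(1)$ outside a set of $o(n)$ vertices. Using $u\perp v^r$ and (18),
$$\Big|\sum_{i\in V_r}u_iv_i\gamma_{ir'}\Big|^2\le\sum_{i\in V_r}d_i(\gamma_{ir'}-\gamma^\circ)^2=o(n\log n).$$
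Since $T_{rr'}$ is of order $n\log n$, we get $u^\top\Gamma u=o(1)$.

For the other term, put $\chi=D^{-1/2}u$, so that $\|\chi\|^2\le1/(\epsilon\log n)$. Since $\sum_{i\in V_r}d_i\chi_i=0$,
$$\sum_r|\mathbf 1_{V_r}^\top\chi|\le\sum_i|1-d_i/\bar d|\,|\chi_i|=O\big(\sqrt{n/\bar d}\big)\|\chi\|,$$
where the last step applies (17) to the all-ones vector. The matrix $\mathbb EW+p_{\rm in}I$ is block constant with entries in $[0,p_{\rm in}]$. Hence $\chi^\top(\mathbb EW)\chi\le O(np_{\rm in}/\bar d)\|\chi\|^2=O(1)\|\chi\|^2$. By (17),
$$u^\top Mu=\chi^\top W\chi\le O(\sqrt{\log n})\,\|\chi\|^2=o(1).$$

These bounds are uniform in $u$, so all eigenvalues of $S$ on $\ker X^*$ are at least $1-o(1)$. By Lemma 1, $(X^*,Y^*)$ is a $(c/2,0)$-certificate for large $n$. Theorem 1 applies for every $\mu_{\max}<c/2$. ∎
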